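# Beating the best interval ordering with quantum queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden bit string is to be reconstructed from $n$ oracles, each of which confirms or rejects a guess for the bits in one interval. Dürr, Queyranne, Spieksma, Talla Nobibon and Woeginger search the intervals one after another and optimize the order. We ask how many queries a quantum algorithm can save over the best order, when every search in that order already uses Grover's algorithm.

We construct instances on which it saves a factor $\Omega(\sqrt{\log n})$, and we prove that no instance allows more than $O(\sqrt{\log n\log\log n})$. The latter bound also holds with $n$ replaced by a parameter $\nu\le 2n$ that measures how small the relevant searches are. In terms of $\nu$, it is tight up to a constant factor.

## 1 Introduction

Let $\mathcal I$ be a set of $n$ nonempty intervals of integers with union $[m]=\{1,\dots,m\}$. In an ordering of $\mathcal I$, the *exposed part* of an interval consists of its positions that lie in no earlier interval. A step of the ordering that exposes $\ell\ge1$ positions has *cost* $2^{\ell/2}$, and a step that exposes nothing is free. We write $\mathrm{OPT}$ for the least total cost of an ordering. Logarithms are to base 2.

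We compare OPT with the complexity of the following problem, which is the version of [1, Definition 2] in which a solution is promised to exist.

**Definition 1. Bit string reconstruction.** A string $y\in\{0,1\}^m$ is hidden. A query is a pair $(S,z)$ with $S\in\mathcal I$ and $z\in\{0,1\}^S$, and the answer says whether $y[S]=z$. We let $Q$ be the least number of quantum queries, each a superposition of such pairs, that suffices to find every $y$ with probability at least $2/3$.

Given an ordering, one can determine the exposed parts in turn by exact Grover search [4]. Hence $Q=O(\mathrm{OPT})$. We call $\mathrm{OPT}/Q$ the *gap* of the instance.

**Example 1.** Let $\mathcal I$ consist of the prefixes of $[m]$. Taking them by increasing length costs $\sqrt2\,m$. Since $Q=\Theta(m)$ for this instance [7], the gap is bounded.

**Example 2.** Take $P$ adjacent intervals of length $\ell\ge2$, together with their union. Then $\mathrm{OPT}=P2^{\ell/2}$. In the accounting of Lemma 2 below, the long interval reduces the charge for one short interval by a factor $\sqrt P$. This discount applies only once, and so affects only a $1/P$ fraction of the cost. Our constructions make it apply again and again.

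**Definition 2.** Let $\nu\ge4$ be an integer. An instance is *$\nu$-coarse* if, in every ordering, the steps of cost at least $\mathrm{OPT}/\nu$ have total cost at least $\mathrm{OPT}/2$.

Every instance with $n\ge2$ intervals is $2n$-coarse, since the steps cheaper than $\mathrm{OPT}/(2n)$ add up to at most $\mathrm{OPT}/2$.

We bound the gap from both sides.

- There are instances with at most $n$ intervals and gap $\Omega(\sqrt{\log n})$ (Theorem 1).
- There are $\nu$-coarse instances with gap $\Omega(\sqrt{\log\nu\log\log\nu})$ (Theorem 2). Here the number of intervals is unrestricted.
- Every $\nu$-coarse instance has gap $O(\sqrt{\log\nu\log\log\nu})$ (Theorem 3).

The worst gap is thus determined up to a constant in terms of $\nu$, and up to a factor $O(\sqrt{\log\log n})$ in terms of $n$.

Section 2 reviews earlier work and sets up our main tool. Section 3 contains the constructions, and Section 4 proves the lower bound on $Q$. Section 5 lists what remains open.

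## 2 Motivation and earlier work

Dürr et al. [1] arrive at bit string reconstruction from the problem of recovering a protein backbone. The bits describe orientations, and a measured distance tests an interval of them. Their algorithm tries all values of the exposed bits, which leads to the interval ordering problem with cost $2^\ell$.

Pawlowski and Froese [2] showed that an optimal ordering can be found in $O(n^5)$ time for every cost function $f$ with $f-f(0)$ superadditive. Souza, da Rocha and Lavor [3] improved this to $O(n^4)$. Applied to $2^{\ell/2}-1$, either algorithm gives an ordering of cost $O(\mathrm{OPT})$. These papers optimize within the scheme of ordered search, whereas we compare that scheme with all quantum algorithms.

If every subset of $[m]$ may be tested, the problem is known as search with wildcards. Ambainis and Montanaro [5] and Belovs [6] showed that it takes $\Theta(\sqrt m)$ quantum queries. The discount in Example 2 is the effect behind that speed-up.

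Cornelissen, Mande, Patro, Raja and Sanyal [7] allow an arbitrary family of test sets. They characterize the complexity of computing the parity of $y$ by a variance problem on the cube, and they evaluate it for several particular families. For the family of all intervals, the lower bound in [7, 8, 9] is $\Omega(m/\log m)$. Theorem 3 improves this bound and applies to every family of intervals.

For $\varphi:2^{[m]}\to\mathbb R$, let $\sigma(\varphi)$ be the largest standard deviation of $\varphi(U_0\cup W)$, where $S\in\mathcal I$ and $U_0\subseteq[m]\setminus S$ are fixed and $W$ is a uniformly random subset of $S$. The next lemma adapts [7, Theorem 1.1] from parity to reconstruction, using the same method.

**Lemma 1.** (a) Every nonconstant $\varphi$ satisfies $Q=\Omega\big((\max\varphi-\min\varphi)/\sigma(\varphi)\big)$.

(b) There is a function $\varphi$ of mean zero with $\sigma(\varphi)\le1$ and $Q=O(|\varphi(\emptyset)|)$.

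*Proof.* For a query $q=(S,z)$, let $\Pi_q$ be the diagonal projection onto the strings with $y[S]=z$. For a matrix $\Gamma$ indexed by $\{0,1\}^m$, put
$$\Gamma_q=\Pi_q\Gamma(1-\Pi_q)+(1-\Pi_q)\Gamma\Pi_q .$$
The general adversary bound characterizes the quantum query complexity of every function with finite domain and range [10, 11]. In our case it gives $Q=\Theta(\max\|\Gamma\|)$, where the maximum is over real symmetric $\Gamma$ with zero diagonal and $\|\Gamma_q\|\le1$ for all $q$.

Suppose that each normalized character $\chi_U$ of the cube is an eigenvector of $\Gamma$, with eigenvalue $\varphi(U)$. Then the diagonal entries of $\Gamma$ equal the mean of $\varphi$. The range of $\Pi_q$ has the orthonormal basis
$$\psi_{U_0}=2^{-|S|/2}\sum_{W\subseteq S}\pm\chi_{U_0\cup W},\qquad U_0\subseteq[m]\setminus S,$$
with signs determined by $z$. The vectors $(1-\Pi_q)\Gamma\psi_{U_0}$ are pairwise orthogonal, and their squared norms are the variances of $\varphi(U_0\cup W)$. Thus $\max_q\|\Gamma_q\|=\sigma(\varphi)$. Centering and scaling $\varphi$ gives (a).

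For (b), take an optimal $\Gamma$ and a real unit vector $\delta$ with $|\delta^{T}\Gamma\delta|=\|\Gamma\|$. With addition modulo 2, define
$$\Gamma'(y,y')=\sum_a\delta(y+a)\,\delta(y'+a)\,\Gamma(y+a,y'+a).$$
This matrix has zero diagonal and is translation invariant, so the characters are its eigenvectors. Its row sums are $\varphi(\emptyset)=\delta^T\Gamma\delta$. Moreover, $\Gamma'_q=\sum_aD_aM_aD_a$, where $D_a=\mathrm{diag}(\delta(y+a))$ and $M_a$ is a permuted copy of some $\Gamma_{q'}$. Since $\sum_aD_a^2$ is the identity, $\|\Gamma'_q\|\le1$. □

## 3 Instances with an unbounded gap

Throughout this section, $\varphi$ is the function from Lemma 1(b), and $\Phi(K)$ is its average over the subsets of $K$. Then
$$Q=O\big(|\Phi([m])-\Phi(\emptyset)|\big).$$
We bound this difference by transforming $[m]$ into $\emptyset$ in small moves.

**Lemma 2.** Let $S\in\mathcal I$ and $S\subseteq K$, and let $R_1,\dots,R_P$ be disjoint nonempty subsets of $S$. Then some $e$ satisfies
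$$|\Phi(K)-\Phi(K\setminus R_e)|\le 2^{|R_e|/2}/\sqrt P .$$

*Proof.* Let $U$ be a uniform subset of $K$, and put $\xi_e=2^{|R_e|}\mathbf 1[U\cap R_e=\emptyset]-1$. These variables are independent and have mean zero, and $\mathbb E\xi_e^2\le2^{|R_e|}$. The variable $\varphi(U)-\mathbb E[\varphi(U)\mid U\setminus S]$ has second moment at most 1. Its inner product with $\xi_e$ is $\Phi(K\setminus R_e)-\Phi(K)$. Bessel's inequality therefore gives
$$\sum_e2^{-|R_e|}\big(\Phi(K)-\Phi(K\setminus R_e)\big)^2\le1,$$
and one of the terms is at most $1/P$. □

### 3.1 Coloured instances

Fix a number $\omega\ge2$. A *coloured instance* is a row of *cells*, each carrying a nonempty set of colours. A cell with $k$ colours consists of $\lceil2\log(k\omega)\rceil$ consecutive positions. An interval $I$ belongs to $\mathcal I$ exactly when every colour of a cell that meets $I$ is also a colour of a cell contained in $I$. In particular, every union of consecutive cells belongs to $\mathcal I$. Let $\gamma$ be the total number of colours.

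**Lemma 3.** (a) In every ordering, the steps of cost at least $\omega$ have total cost at least $\gamma\omega$.

(b) Let $A\subseteq T$ be two unions of consecutive cells that carry the same colours. Then $|\Phi(K\cup T)-\Phi(K\cup A)|\le2|T\setminus A|$ for every $K$.

*Proof.* (a) Suppose that an interval $I$ is the first to meet $k\ge1$ of the colours. Each of them occurs on a cell contained in $I$, and that cell is entirely exposed. The cost of $I$ is at least the product of the numbers $2^{|\text{cell}|/2}$ over these cells. Every factor is at least 2, so the product is at least the sum, which is at least $k\omega$.

(b) Every interval between $A$ and $T$ belongs to $\mathcal I$. Extend $A$ one position at a time, and apply Lemma 2 with $P=1$ to each new position outside $K$. □

We arrange the cells recursively. The *layout* of a colour set $X$ has a distinguished part called its *core*. If $X$ is declared *terminal*, both layout and core are a single cell with colour set $X$.

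Otherwise the core consists of $P\ge2$ cells whose colour sets $X_1,\dots,X_P$, from left to right, partition $X$. To the left of the core, moving outwards, we place layouts of the sets
$$Y_e=X_{e-b(e)+1}\cup\dots\cup X_e,\qquad e=1,\dots,P-1 .$$
We do the same on the right, numbering the core cells from the right end. We use two choices of $b$: either $b(e)=e$, or $b(e)$ is the largest power of two dividing $e$, as in a Fenwick tree. Both satisfy
$$Y_{e'}\subseteq Y_e\qquad\text{whenever } e-b(e)<e'\le e. \tag{1}$$

The *chain* from $e$ is obtained by starting at $e$ and repeatedly replacing the current index $e'$ by $e'-b(e')$, stopping before 0. The corresponding sets $Y_{e'}$ partition $X_1\cup\dots\cup X_e$. The *pieces* of core cell $e$ are the sets in the chain from $e-1$ on the left and in the chain from $P-e$ on the right. They partition $X\setminus X_e$.

The instance is the layout of the set of all $\gamma$ colours.

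**Lemma 4.** Let $V$ be a function with $V(|X|)\ge|X|$ for every terminal $X$. Suppose that the core of every other set $X$ contains $P'\ge1$ *active* cells, and that each active cell $e$ satisfies
$$V(|X|)\ \ge\ \frac{|X_e|}{\sqrt{P'}}+\sum_{Y\text{ piece of }e}V(|Y|). \tag{2}$$
Then $Q=O(\omega V(\gamma)+m\gamma)$.

*Proof.* We show by induction on $|X|$ that, whenever $K$ is disjoint from a layout of $X$,
$$|\Phi(K\cup\text{core})-\Phi(K)|\le\sqrt2\,\omega V(|X|)+4m|X| .$$
For terminal $X$ this follows from Lemma 2 with $P=1$.

Otherwise apply Lemma 2 to the core and its active cells. It lets us delete some active cell $e$ while changing $\Phi$ by at most $\sqrt2\,\omega|X_e|/\sqrt{P'}$.

Let $A$ be the union of the first $e-1$ core cells, and let $T$ be the union of the layouts of $Y_1,\dots,Y_{e-1}$. These are adjacent and carry the same colours. Using Lemma 3(b), replace $A$ by $T\cup A$ and then by $T$.

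For each index $e'$ in the chain from $e-1$, the layouts numbered $e'-b(e')+1,\dots,e'$ together carry exactly the colours $Y_{e'}$, by (1). These groups partition $T$. Using Lemma 3(b) again, shrink each group to the core of its layout number $e'$.

Treat the right side in the same way. All these uses of Lemma 3(b) change $\Phi$ by at most $4m$. Besides $K$, only the cores of the pieces remain, and they lie in disjoint layouts. Delete them one by one using the induction hypothesis. The pieces have at most $|X|-1$ colours in total, so (2) completes the induction.

Finally, Lemma 3(b) takes $[m]$ to the core of the whole instance with a change of at most $2m$. □

### 3.2 Instances with few intervals

**Theorem 1.** For every sufficiently large $n$, there is an instance with at most $n$ intervals and $Q=O(\mathrm{OPT}/\sqrt{\log n})$.

*Proof.* Let $\gamma=2^r$ and $\omega=8^r$, and let $b(e)$ be the largest power of two dividing $e$. A set of $2^j$ colours is terminal if $j<8$. Otherwise choose $P=2^d$ with $j/8<P\le j/4$, and split the set into $P$ equal cells, all active.

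The numbers $e-1$ and $P-e$ have complementary $d$-digit binary expansions. Hence the pieces of any cell have sizes $2^{j-1},2^{j-2},\dots,2^{j-d}$, each occurring once.

Put $V(2^j)=6\cdot2^j/\sqrt j$. Only exponents $j\ge1$ occur, and $V(2^j)\ge2^j$ for $j<8$. For $j\ge8$ we have $d\le j/2$, and $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$. Thus
$$\sum_{i=1}^dV(2^{j-i})\le V(2^j)\sum_{i=1}^d2^{-i}\Big(1+\frac ij\Big)\le V(2^j)\Big(1-\frac1P+\frac2j\Big)\le V(2^j)\Big(1-\frac1{2P}\Big).$$
Since $9P\ge j$, we have $V(2^j)/(2P)\ge2^jP^{-3/2}$. This proves (2).

Let $N_j$ be the number of cells in a layout of $2^j$ colours. Each side of the core holds $2^{i-1}$ layouts of $2^{j-i}$ colours, so
$$N_j=P+\sum_{i=1}^d2^iN_{j-i}.$$
Induction gives $N_j\le5^j$. Each cell has at most $8r$ positions, so $m\le8r5^r$.

Lemma 3(a) now gives $\mathrm{OPT}\ge16^r$, while Lemma 4 gives $Q=O(16^r/\sqrt r)$. There are at most $m^2=2^{O(r)}$ intervals, so we may take $r=\Theta(\log n)$. □

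### 3.3 Coarse instances

If the number of cells does not matter, we can give every prefix of a core its own layout. This makes it profitable to use active cells of many different sizes.

**Theorem 2.** For every sufficiently large $\nu$, there is a $\nu$-coarse instance with $Q=O(\mathrm{OPT}/\sqrt{\log\nu\log\log\nu})$.

*Proof.* Let $\gamma=\lfloor\nu/2\rfloor$ and $b(e)=e$. Consider a set of $x$ colours, and write $\tau=\log x$. The set is terminal if $\tau<\tau_0$, where $\tau_0$ is a large constant.

Otherwise number its colours $1,\dots,x$. For each $j=2,\dots,\lfloor\sqrt\tau\rfloor$, form $\lfloor\tau/(30j)\rfloor$ active cells within the range $(x2^{-j},x2^{1-j}]$. Each receives
$$k_j=\lceil20jx2^{-j}/\tau\rceil$$
consecutive colours. These cells fit when $\tau_0$ is large. Give every remaining colour its own cell, and arrange the cells by increasing colours. The number of active cells is $P'=\Omega(\tau\log\tau)$.

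Put $\rho(\tau)=((\tau+2)\log(\tau+2))^{-1/2}$ and $V(x)=\alpha x\rho(\log x)$, where $\alpha$ is a constant. For $\tau\ge\tau_0$ and $\tau/2\le\tau'\le\tau$,
$$\rho(\tau')/\rho(\tau)\le\tau/\tau'\le1+2(\tau-\tau')/\tau .$$

An active cell with $k=k_j$ colours has two pieces, of sizes $a$ and $a'=x-a-k$. Here $a\ge x2^{-j-1}$ and $a+k\le x2^{1-j}\le x/2$. Consequently $\tau-\log a\le j+1$ and $\tau-\log a'\le2(a+k)/x$. It follows that
$$V(a)+V(a')\le\alpha\rho(\tau)\Big(x-k+\frac{4(j+3)x2^{-j}}\tau\Big)\le V(x)-\frac{\alpha\rho(\tau)k}2 .$$
For large $\alpha$, this gives (2), and also $V(x)\ge x$ for terminal sets.

The number of cells does not depend on $\omega$, so $m$ grows only logarithmically with $\omega$. Choose $\omega\ge4m\gamma$. Lemmas 3(a) and 4 then give the claimed bound on $Q$.

It remains to check coarseness. We can take the cells of the main core one by one, and then extend the core by single positions. Hence $\mathrm{OPT}\le\sqrt2(\gamma\omega+m)\le2\gamma\omega$. So $\mathrm{OPT}/\nu\le\omega$, and Lemma 3(a) shows that the instance is $\nu$-coarse. □

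## 4 A lower bound for all instances

Fix a $\nu$-coarse instance. We build a function $\varphi$ with range $\Omega(\mathrm{OPT})$ and $\sigma(\varphi)^2=O(\log\nu\log\log\nu)$. Roughly, $\varphi(U)$ is the cost of covering $U$, with a surcharge for using several separate parts. The surcharge ensures that few holes in $U$ are worth leaving uncovered.

### 4.1 A covering function

Write $M=\mathrm{OPT}$, $u=M/\nu$ and $\beta=\sqrt2$. Since $\ell\le2\beta^\ell$, we have $m\le2M$. Define a nondecreasing *price* by $p(0)=0$ and, for $\ell\ge1$,
$$p(\ell)=\begin{cases}\ell+\beta^\ell&\text{if }\beta^\ell\ge u,\\ \ell&\text{otherwise.}\end{cases}$$

A *span* is an interval $J$ that is a union of members of $\mathcal I$. Let $c(J)$ be the least total price of an ordering of the members contained in $J$. Then $c(J)\ge|J|$ and $c([m])\le3M$.

Let $B\ge32$ be an absolute constant, to be fixed in Lemma 7. Put $t=\lceil\log((6+2B)\nu)\rceil+1$, and call $u,2u,\dots,2^{t-1}u$ the *scales*. The function
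$$g(x)=x+\frac1t\sum_{\theta\text{ scale}}\min(x,\theta)$$
is nondecreasing, subadditive and 2-Lipschitz. Give each span the *weight*
$$H(J)=g(c(J))+B|J|^{3/4}\ \le\ (2+B)\,c(J).$$

Let $\varphi(U)$ be the least total weight of a set of spans covering $U$. This function is monotone and subadditive, with $\varphi(\emptyset)=0$ and
$$M/2\ \le\ \varphi([m])\ \le\ (6+2B)M\ \le\ 2^{t-1}u. \tag{3}$$
For the first inequality, concatenate optimal orderings of the spans in a cover, omitting repetitions, and append any remaining members. Exposed parts can only shrink, and coarseness applies to the resulting ordering. The second inequality comes from the single span $[m]$.

Concatenation also shows that merging two intersecting spans does not increase the weight. For every $U$ we may therefore fix an optimal cover with pairwise disjoint spans.

The following lemma is the usual greedy dual solution for covering points by intervals. Put
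$$\Lambda_U(x)=\varphi(U\cap[1,x]),\qquad\lambda_U(x)=\Lambda_U(x)-\Lambda_U(x-1),$$
and extend $\lambda_U$ additively to sets.

**Lemma 5.** The numbers $\lambda_U(x)$ are nonnegative, vanish outside $U$, and sum to $\varphi(U)$. Every span satisfies $\lambda_U(J)\le H(J)$.

*Proof.* Only the last assertion needs an argument. If $J=[x,x']$, then adding $J$ to a cover of $U\cap[1,x-1]$ gives a cover of $U\cap[1,x']$. □

### 4.2 The holes of an optimal cover

Fix $S\in\mathcal I$ and $U_0\subseteq[m]\setminus S$. From now on, $U$ is the union of $U_0$ and a uniformly random subset of $S$. Put
$$Z=Z(U)=\varphi(U_0\cup S)-\varphi(U)\ge0 .$$
The variance of $\varphi(U)$ is at most $\mathbb EZ^2$.

Order the members contained in $S$ by nondecreasing length. Their nonempty exposed parts partition $S$, and we call them *blocks*. A *run* is a nonempty set of successive elements of one block. It need not be an interval, but it is determined by its size and its first element.

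Let $K$ be the union of the cover fixed for $U$, and let $J_1,\dots,J_k$ be the spans of this cover that meet $S$. For each block $E$, the set $E\setminus K$ is empty or a run (compare [2, Lemma 11]). Indeed, suppose that an element of $E\cap K$ lies between two elements of $E\setminus K$. It then belongs to a member lying strictly between those two elements. That member precedes the one that exposes $E$, a contradiction.

Call the nonempty sets $E\setminus K$ the *open runs*, and let $F$ be the sum of their prices. Put $N=|S\setminus K|$, so that $N\le F$. With an empty maximum read as 0, define
$$C=\sum_ic(J_i),\qquad D=C-\max_ic(J_i),$$
$$G=\sum_ig(c(J_i))-g(C),\qquad L=\sum_i|J_i|^{3/4}-\max_i|J_i|^{3/4}.$$
All four quantities are nonnegative.

**Lemma 6.** The span $J=S\cup J_1\cup\dots\cup J_k$ satisfies $c(J)\le C+F$, and
$$Z\ \le\ H(J)-\sum_iH(J_i)\ \le\ 3F+B^4-G-BL/4 .$$
In particular, if $F\ge B^4$, then $G\le4F$ and $L\le16F/B$.

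*Proof.* Order the members inside each $J_i$ optimally, and continue with the remaining members inside $S$ in the order fixed above. The latter expose exactly the open runs, and afterwards $J$ is covered. Hence $c(J)\le C+F$, and
$$g(c(J))\le\sum_ig(c(J_i))-G+2F .$$
The tangent to $x^{3/4}$ at the largest $|J_i|$ gives
$$\Big(\sum_i|J_i|\Big)^{3/4}\le\max_i|J_i|^{3/4}+\tfrac34L .$$
Thus $|J|^{3/4}\le\sum_i|J_i|^{3/4}-L/4+N^{3/4}$. Also $BN^{3/4}\le N+B^4$. These estimates prove the second inequality. The first holds because replacing $J_1,\dots,J_k$ by $J$ gives a cover of $U_0\cup S$. □

We next show that a large value of $F$ almost always involves one long run.

**Lemma 7.** For a suitable absolute constant $B$, the following event has probability $O(s^{-3})$: $F\ge s$, and no open run $R$ satisfies $\beta^{|R|}\ge\max(u,F/1000)$.

*Proof.* We may assume that $s$ is large in terms of $B$. By summing over $s,2s,4s,\dots$, it suffices to treat the event restricted to $s\le F<2s$. Lemma 6 then gives $L\le32s/B$, and so $N+L\le3s$.

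*A counting bound.* Suppose that $S\setminus K$ contains $v$ disjoint runs of size $\ell$. Consider their first elements. List those to the left of the longest $J_i$ by their successive distances, starting just before $S$. List the others in the same way, starting just after $S$. If $k=0$, list all of them from the left.

Each distance counts some uncovered positions and some entire sets $J_i\cap S$, never that of the longest span. Nothing is counted twice. Hence the $v$ positive distances satisfy $\sum_h d_h^{3/4}\le N+L\le3s$. With $\mu=v/(3s)$, the number of such sequences is at most
$$\exp(3s\mu)\Big(\sum_{d\ge1}\exp(-\mu d^{3/4})\Big)^v\le\exp(v)\big(1.2\,\mu^{-4/3}\big)^v\le(9s/v)^{4v/3}.$$
There are $v+1\le2^v$ ways to divide a sequence between the two sides. A fixed collection of $v$ disjoint runs of size $\ell$ avoids $U$ with probability $2^{-\ell v}$. So the probability that $s\le F<2s$ and such runs exist is at most
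$$\Big(2\,(9s/v)^{4/3}\,2^{-\ell}\Big)^v. \tag{4}$$
The same bound holds for $v$ disjoint intervals of size $\ell$ in $S\setminus K$.

*Few positions are uncovered.* Put $\eta=1/(4+4\beta^{120})$. Choose an integer $\ell_1$ with $2(18\ell_1/\eta)^{4/3}2^{-\ell_1}\le1/2$, and fix $B=128\ell_1/\eta$.

The set $S\setminus K$ consists of at most $k+1\le L+2$ intervals. If $N\ge\eta s$, it therefore contains at least $N/\ell_1-L-2\ge\eta s/(2\ell_1)$ disjoint intervals of size $\ell_1$. By (4), this has probability $2^{-\Omega(s)}$.

*There are few open runs of each size.* For $\ell\ge120$ with $\beta^\ell\le s/500$, put $v_\ell=\lfloor s\beta^{-9\ell/8}\rfloor+32$. By (4), there are $v_\ell$ or more open runs of size $\ell$ with probability at most
$$\big(38\,\beta^{-\ell/2}\big)^{v_\ell}\le\beta^{-\ell v_\ell/4}.$$
If $\beta^\ell\ge\sqrt s$, this is at most $s^{-4}$. Otherwise $v_\ell\ge s^{7/16}$, and it is again $O(s^{-4})$. There are $O(\log s)$ sizes to consider.

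Exclude all these events, at a total probability of $O(s^{-3})$. If there is no run as in the statement, then every open run with $\beta^{|R|}\ge u$ has $\beta^{|R|}<s/500$. Hence
$$F\le(1+\beta^{120})N+\sum_\ell v_\ell\beta^\ell\le\frac s4+s\sum_{\ell\ge120}\beta^{-\ell/8}+\frac{32s}{500(1-1/\beta)}<s,$$
a contradiction. □

The function $g$ restricts where an uncovered position can lie. Let $U_0^-$ be the part of $U_0$ to the left of $S$, and put
$$\Lambda^-=\varphi(U_0^-),\qquad\Lambda^+=\varphi(U_0^-\cup S),\qquad\kappa=\varphi(S).$$
These numbers do not depend on the random part of $U$. From position $\min S-1$ to position $\max S$, the function $\Lambda_U$ is nondecreasing and stays in $[\Lambda^-,\Lambda^+]$. This range has length at most $\kappa$.

For $w\ge u$, define
$$z(w)=\frac{wt}{1+\log^+(\kappa/(wt))},$$
where $\log^+=\max(\log,0)$. By (3), $z(w)\ge w$.

**Lemma 8.** Suppose that $F\ge B^4$ and $w\ge\max(u,F/1000)$. For every $x\in S\setminus K$, the value $\Lambda_U(x)$ equals the total weight of the spans of the cover to the left of $x$. Moreover, it lies within $O(z(w))$ of $\Lambda^-$ or of $\Lambda^+$.

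*Proof.* The spans to the left of $x$ cover $U\cap[1,x]$. If a lighter cover of this set existed, we could substitute it for them. This proves the first assertion.

We claim that $D=O(z(w))$. We may assume $D\ge1000w$, so that $D\ge F$ and $D\ge4u$. Each scale $\theta$ contributes the nonnegative amount
$$\sum_i\min(c(J_i),\theta)-\min(C,\theta)$$
to $tG$. Suppose that $D/4<\theta\le C/2$. If some $c(J_i)\ge\theta$, the contribution is at least $\min(D,\theta)$. Otherwise it is $C-\theta$. In both cases it is at least $D/4$.

Since $C\le\varphi(U)\le2^{t-1}u$, there are at least $1+\lfloor\log(C/D)\rfloor$ such scales. Lemma 6 yields
$$D\,\big(1+\lfloor\log(C/D)\rfloor\big)\le4tG=O(wt). \tag{5}$$
In particular, $D=O(wt)$. Also $\kappa\le H(J)\le(2+B)(C+F)=O(C)$. Thus $\log(C/D)\ge\log(\kappa/(wt))-O(1)$. Since $C\ge D$ as well, (5) proves the claim.

On one side of $x$, the spans among $J_1,\dots,J_k$ have total weight at most $(2+B)D$. If this is the left side, then $\Lambda_U(x)\le\Lambda^-+(2+B)D$.

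If it is the right side, add these spans to all the spans on the left of $x$, and replace $J_1,\dots,J_k$ by $J$. The result covers $U_0^-\cup S$. By Lemma 6,
$$\Lambda^+\le\Lambda_U(x)+(2+B)D+4F .$$
Both $D$ and $F$ are $O(z(w))$. □

### 4.3 The variance

**Lemma 9.** $\mathbb EZ^2=O(t\log t)$.

*Proof.* Put $\pi(s)=\Pr[Z\ge s]$. Let $s$ be a power of two above a sufficiently large absolute constant. Let $a$ be the largest integer with $\beta^{a+30}\le s/4000$. Then $a\ge1$ and $\beta^a=\Theta(s)$.

Suppose that $Z\ge s$. Lemma 6 gives $F\ge s/4\ge B^4$. Except with probability $O(s^{-3})$, Lemma 7 supplies a long open run. Choose one by a fixed rule, and prolong it to the right within its block for as long as it avoids $U$. The resulting run $R$ has size $a+i$, where
$$i\ge30,\qquad w:=\beta^{a+i}\ge\max(u,F/1000).$$

Call the first $i$ elements of $R$ its *head* $R^-$, and the last $a$ elements its *tail* $R^+$. The tail is *final* for $U$: it avoids $U$, and in its block it is followed by an element of $U$ or by nothing.

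The first element of $R$ is uncovered. On one side of it there are at most $N+L^{4/3}\le2(1000w)^{4/3}$ positions of $S$. For given $i$, the tail therefore belongs to a fixed collection $\mathcal T_i$ of $O(\beta^{4(a+i)/3})$ runs. The tail and $i$ determine $R$.

We now resample the head. Let $W$ be an independent uniform subset of $S$, and put
$$U^R=(U\setminus R^-)\cup(W\cap R^-).$$
For each *fixed* run $R$, the set $U^R$ has the distribution of $U$ and is independent of $U\cap R^-$. We distinguish two cases for the chosen run, and in each we sum over all fixed runs.

**Case 1: $Z(U^R)\ge s/2$.** A fixed run contributes probability at most
$$2^{-i}\Pr[R^+\text{ is final for }U,\ Z(U)\ge s/2].$$
Let $Y_i$ be the number of runs in $\mathcal T_i$ that are final for $U$, and put $y_i=10\cdot2^{2i/3}$. Distinct final runs of equal size are disjoint, so
$$\mathbb E\big[Y_i(Y_i-1)\cdots(Y_i-4)\big]\le\big(|\mathcal T_i|2^{-a}\big)^5=O\big(y_i^5s^{-10/3}\big).$$
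When $Y_i>y_i$, the product on the left is at least $Y_iy_i^4/32$. It follows that
$$\mathbb E\big[Y_i\,\mathbf 1[Z\ge s/2]\big]\le y_i\,\pi(s/2)+O(y_is^{-3}).$$
Since $\sum_{i\ge30}2^{-i}y_i\le1/8$, this case has probability at most $\pi(s/2)/8+O(s^{-3})$.

**Case 2: $Z(U^R)<s/2$.** Write $U'=U^R$. Then $U\subseteq U'\subseteq U\cup R^-$ and $\varphi(U')-\varphi(U)>s/2$. Lemma 5 gives $\lambda_{U'}(K)\le\varphi(U)$, and hence
$$\lambda_{U'}(R^-\setminus K)>s/2 .$$
Let $x$ be the first element of $R^-\setminus K$ with $\lambda_{U'}(x)\ge s/(2i)$. The uncovered positions before $x$ have total $\lambda_{U'}$-value at most $s/2$. The covered ones have total value at most $\Lambda_U(x)$, by Lemmas 5 and 8. Together with $x\notin U$ and monotonicity, this gives
$$\Lambda_U(x)\le\Lambda_{U'}(x-1)\le\Lambda_U(x)+s/2 .$$
Since $s=O(w)$, Lemma 8 shows that, for an absolute constant $c_0$,
$$\lambda_{U'}(x)\ge\frac s{2i},\qquad \mathrm{dist}\big(\Lambda_{U'}(x-1),\{\Lambda^-,\Lambda^+\}\big)\le c_0\,z(w). \tag{6}$$

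For any set $U'$ with $U'\setminus S=U_0$, call a position $x\in S$ *$i$-critical* if it satisfies (6). The function $\Lambda_{U'}$ rises by at least $s/(2i)$ at each such position. So their number is at most $2i\kappa/s$, and also at most $2+4ic_0z(w)/s$. It is therefore $O\big(i\min(\kappa,z(w))/s\big)$. Each position lies in at most $i$ heads of size $i$.

For a fixed run $R$, whether $R^-$ contains an $i$-critical position for $U^R$ depends only on $U^R\cap[1,\max R^-]$. This set is independent of $U\cap R$, *including the tail*. The run avoids $U$ with probability $2^{-a-i}=w^{-2}$. Since $U^R$ is distributed as $U$, summing over $R$ bounds the probability of this case by
$$O\Big(\sum_{i\ge30:\ w\ge u}\frac{i^2\min(\kappa,z(w))}{s\,w^2}\Big).$$

**Combining the cases.** As $s/w=O(\beta^{-i})$, we obtain
$$s^2\pi(s)\le\frac12\Big(\frac s2\Big)^2\pi\Big(\frac s2\Big)+O\Big(\frac1s\Big)+O\Big(\sum_{i\ge30:\ w\ge u}i^2\beta^{-i}\,\frac{\min(\kappa,z(w))}w\Big).$$
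Let $A=\sum_{s=1,2,4,\dots}s^2\pi(s)$, which is finite because $Z$ is bounded. Different values of $s$ give different values of $a$, and $\sum_i i^2\beta^{-i}$ converges. Summing over $s$ therefore yields
$$A\le\frac A2+O(1)+O\Big(\sum_{w\ge u}\frac{\min(\kappa,z(w))}w\Big),$$
where $w$ ranges over powers of $\beta$.

The terms with $w>\kappa/t$ are bounded by a geometric series with sum $O(t)$. By (3), at most $2t$ terms remain, and they add up to at most
$$\sum_{j=0}^{2t}\frac t{1+j/2}=O(t\log t).$$
Hence $\mathbb EZ^2\le1+4A=O(t\log t)$. □

**Theorem 3.** Every $\nu$-coarse instance satisfies
$$Q=\Omega\Big(\frac{\mathrm{OPT}}{\sqrt{\log\nu\,\log\log\nu}}\Big).$$
In particular, every instance with $n\ge4$ intervals has gap $O(\sqrt{\log n\log\log n})$.

*Proof.* Lemma 9 holds for all $S$ and $U_0$, so $\sigma(\varphi)=O(\sqrt{t\log t})$, where $t=\log\nu+O(1)$. Combine this with (3) and Lemma 1(a). For the last assertion, take $\nu=2n$. □

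## 5 Conclusion

Grover search along an optimal interval ordering is not optimal up to a constant factor for bit string reconstruction. Its worst gap is $\Theta(\sqrt{\log\nu\log\log\nu})$ on $\nu$-coarse instances, and $(\log n)^{1/2+o(1)}$ on instances with at most $n$ intervals.

We have not decided whether the factor $\sqrt{\log\log n}$ is needed in terms of $n$. Theorem 2 does not settle this, because it gives no polynomial bound on the number of intervals in terms of $\nu$. Our upper bounds on $Q$ count queries only, and we make no claim about running time. Finally, it would be interesting to know whether the gap is bounded for the agreeable and laminar instances studied in [1].

## References

[1] C. Dürr, M. Queyranne, F.C.R. Spieksma, F. Talla Nobibon, and G.J. Woeginger. The interval ordering problem. *Discrete Applied Mathematics*, 160:1094–1103, 2012. arXiv:1112.0534.

[2] S. Pawlowski and V. Froese. Computational complexity of the interval ordering problem. *Discrete Mathematics and Theoretical Computer Science*, 29(2), 2027. arXiv:2604.24237.

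[3] M. Souza, W. da Rocha, and C. Lavor. Optimal ordering of distance constraints in the discretizable molecular distance geometry problem. arXiv:2612.33423, 2026.

[4] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305:53–74, 2002.

[5] A. Ambainis and A. Montanaro. Quantum algorithms for search with wildcards and combinatorial group testing. *Quantum Information and Computation*, 14, 2014. arXiv:1210.1148.

[6] A. Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. *Computational Complexity*, 24, 2015.

[7] A. Cornelissen, N.S. Mande, S. Patro, N. Raja, and S. Sanyal. Quantum search with generalized wildcards. In *Proceedings of TQC*, 2026. arXiv:2511.04669.

[8] R. Cleve, K. Iwama, F. Le Gall, H. Nishimura, S. Tani, J. Teruyama, and S. Yamashita. Reconstructing strings from substrings with quantum queries. In *Proceedings of SWAT*, 2012. arXiv:1204.4691.

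[9] M. Bun and N. Voronova. Approximate degree lower bounds for oracle identification problems. In *Proceedings of TQC*, 2023.

[10] P. Høyer, T. Lee, and R. Špalek. Negative weights make adversaries stronger. In *Proceedings of STOC*, 2007.

[11] T. Lee, R. Mittal, B.W. Reichardt, R. Špalek, and M. Szegedy. Quantum query complexity of state conversion. In *Proceedings of FOCS*, 2011.
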